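# Which theta functions count free fermions? A converse to the multi-cut formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a regular $s$-cut Hermitian matrix model, the numbers of eigenvalues in the cuts asymptotically follow a discrete Gaussian law, governed by a hyperelliptic theta function. We ask which discrete Gaussian laws are limits of particle counts in $s$ regions for *any* system of free fermions. For real kernels we give the full answer: the quadratic forms that occur are those of the one-matrix model, and independent assemblies of these joined at single wells. We show that the theta divisor must be singular in codimension at most three when $s\ge4$, and then apply the recently proved conjecture of Beauville. For complex Hermitian kernels we classify the forms when $s\le4$. When $s\ge5$ we prove that the theta divisor is singular in codimension at most four, and that this bound is attained.

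## 1 Introduction

The eigenvalues of a Hermitian matrix with weight $e^{-N\operatorname{tr}V}$ behave like $N$ free fermions on a line. When $V$ has several wells, they may gather on $s=g+1$ intervals. Bonnet, David and Eynard [1] saw that the integers $n_1,\dots,n_s$ counting the eigenvalues in these cuts keep fluctuating at large $N$. After an integer shift, and along subsequences, their law tends to a discrete Gaussian

$$P_{Q,x}(n)\propto e^{-Q(n-x)/2},\qquad n\in\Lambda=\{n\in\mathbb Z^s:\ n_1+\dots+n_s=0\}. \tag{1.1}$$

Here $Q$ is the Hessian $F_0''$ of the planar free energy in the filling fractions. Rigorous proofs are in [2,3,4]. Laws of the same shape have since appeared for planar Coulomb gases [5] and dimer models [6].

The derivation in [1] expands a free energy to second order, and seems to work for any positive form $Q$. Yet the cuts provide only $2g-1$ parameters, while $Q$ has $g(g+1)/2$. One might expect to reach the other forms with richer systems: fermions in higher dimension, several bands, lattices, spanning trees. We shall see that with time-reversal symmetry no essentially new form can be reached.

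Consider $N$ fermions in a Slater state, and a partition of space into $s$ regions, which we call wells. Then

$$\mathbb E\,z_1^{n_1}\cdots z_s^{n_s}=\det(z_1A_1+\dots+z_sA_s),\qquad A_i\ge0,\quad \sum_iA_i=1, \tag{1.2}$$

where $A_i$ is the Gram matrix of the orbitals over the $i$-th well. We call any law of the form (1.2) *fermionic*, and *real* if the $A_i$ are real. A positive definite form $Q$ is *admissible* if some $P_{Q,x}$ is a limit of integer translates of fermionic laws. It is *real admissible* if these laws can be taken real.

This covers every determinantal process with a Hermitian kernel $K$, observed in $g$ disjoint sets $B_i$ of finite mean count. One compresses the operators $K^{1/2}1_{B_i}K^{1/2}$ to finite dimension and sets $A_s=1-\sum_{i\le g}A_i$.

The form dual to $Q$ is defined on $\mathbb R^s$ modulo constants, and can be written uniquely as

$$Q^{-1}(f)=\sum_{i<j}c_{ij}(f_i-f_j)^2 .$$

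The *network* of $Q$ is the weighted graph on the wells whose edges are the pairs with $c_{ij}\ne0$. Its *blocks* are its maximal connected subgraphs without a cut vertex.

A planar domain $D$ with $s$ boundary components, none of them a point, defines a form $Q_D$ by

$$Q_D^{-1}(f)=\frac1{4\pi}\int_D|\nabla h_f|^2, \tag{1.3}$$

where $h_f$ is harmonic and equals $f_i$ on the $i$-th component. We call $D$ a *slit domain* if it is the complement in the Riemann sphere of $s$ disjoint real intervals. The forms of slit domains are those of the regular $s$-cut matrix models (section 2.3).

**Theorem 1.** *$Q$ is real admissible if and only if all $c_{ij}\ge0$ and each block of its network is the network of a slit domain, for some ordering of the wells of that block.*

So if the network has no cut vertex, any real system with limit law (1.1) has the same $Q$ as a one-matrix model. Its wells acquire a cyclic order, although nothing one-dimensional was assumed.

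The main step concerns the theta divisor $\Theta$ of $Q$, in the $g$-dimensional abelian variety defined in section 2.3.

**Theorem 2.** *(a) If $Q$ is real admissible and $g\ge3$, then $\dim\operatorname{Sing}\Theta\ge g-3$.*

*(b) If $Q$ is admissible and $g\ge4$, then $\dim\operatorname{Sing}\Theta\ge g-4$.*

**Theorem 3.** *Every $Q_D$ is admissible, and it is real admissible if $D$ is a slit domain. For $s\le4$, a form is admissible if and only if all $c_{ij}\ge0$ and each block of its network is the network of a planar domain.*

The bounds of Theorem 2 are the Andreotti–Mayer conditions [7], satisfied by hyperelliptic Jacobians and by all Jacobians respectively. Slit domains and general planar domains attain them. To pass from Theorem 2(a) to Theorem 1 we use the following known result.

**Theorem (B).** *An indecomposable principally polarized complex abelian variety of dimension $g\ge3$ with $\dim\operatorname{Sing}\Theta\ge g-3$ is the Jacobian of a hyperelliptic curve.*

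Ein and Lazarsfeld [8] showed that the dimension is then exactly $g-3$. Beauville [9, Prop. 6.6] proved the conclusion for $g\le5$. The general case appeared in two 2026 preprints, by Huang and Jiang [10, Thm 1.1] and by Krämer, Meng, Popa and Schreieder [11, Thm E]. We need them only for blocks of seven or more wells.

We know of no earlier treatment of our question. Discrete Gaussians with arbitrary $Q$ are studied in [12]. Polynomials (1.2) are stable, which forces negative correlations [13]. Every homogeneous stable polynomial in three variables with nonnegative coefficients has a real determinantal representation [14], while with more variables there are obstructions [15,16]. These representability results concern polynomials, whereas here the degree tends to infinity.

The mechanism is the non-crossing rule of von Neumann and Wigner. A double zero mode costs three conditions for a symmetric matrix, and four for a general one. This is why determinantal hypersurfaces are singular in codimension three or four [17]. The difficulty is that these singularities could escape to infinity as $N$ grows, because the matrices $A_i$ know nothing of the periodicity of the theta function. We show that the zero modes nevertheless obey periodic *bounds*, and that these suffice to force singularities.

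Section 2 sets up the generating function. Section 3 proves Theorem 2(a), and section 4 recovers the cuts. Appendix A contains a vanishing lemma, Appendix B treats complex kernels, and Appendix C constructs the examples.

## 2 The generating function

### 2.1 Basics

We use $n_1,\dots,n_g$ as coordinates on $\Lambda$, so that $Q$ is a $g\times g$ matrix, and we write $z_i=e^{w_i}$ with $w_s=0$. Any well may be numbered $s$. Put

$$A(w)=\sum_ie^{w_i}A_i,\qquad u=\operatorname{Re}w .$$

Suppose that a sequence of fermionic laws, shifted by integer vectors $m_k$, converges to $P_{Q,x}$. The generating functions are $f_k(w)=e^{-m_k\cdot w}\det A^{(k)}(w)$.

By (1.2), each $n_i$ is a sum of independent Bernoulli variables. Tightness and the central limit theorem bound its variance, and then its shifted mean. Bennett's and Hölder's inequalities bound all exponential moments. Hence $f_k$ converges locally uniformly on $\mathbb C^g$.

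For real $u$, replacing $A_i$ by $e^{u_i}A(u)^{-1/2}A_iA(u)^{-1/2}$ replaces $f_k(w)$ by $f_k(w+u)/f_k(u)$. This moves $x$ to $x+Q^{-1}u$ and preserves reality. Admissibility therefore does not depend on $x$, and we take $x=0$:

$$f_k(w)\longrightarrow\theta(w)=\mathrm{cst}\sum_{n\in\mathbb Z^g}e^{-Q(n)/2+n\cdot w},\qquad\theta(0)=1 .$$

With $\phi(w)=Q^{-1}(u)$, the function $|\theta|^2e^{-\phi}$ is periodic under the lattice

$$\Gamma=2\pi i\,\mathbb Z^g\oplus Q\,\mathbb Z^g .$$

### 2.2 The network

For real $u$ and $i\ne j$,

$$\partial_i\partial_j\log f_k=-e^{u_i+u_j}\operatorname{tr}(A^{-1}A_iA^{-1}A_j)\le0 .$$

The inequality passes to $\log\theta$. Since $\log\theta-\phi/2$ is periodic on $\mathbb R^g$, averaging over a period gives $c_{ij}\ge0$. The network is connected because $Q$ is definite.

If the network has a cut vertex, number it $s$. Then $Q=Q'\oplus Q''$, and (1.1) is a product law. Each factor is obtained by merging the wells of the other factor into well $s$, that is, by adding their matrices to $A_s$. Conversely, direct sums of matrices give product laws. So $Q$ is admissible, or real admissible, exactly when all its blocks are.

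We call $Q$ *2-connected* if all $c_{ij}\ge0$ and its network has no cut vertex. It suffices to classify such forms.

### 2.3 The period matrix

The torus $X_Q=\mathbb C^g/\Gamma$ is principally polarized by $\Theta=\{\theta=0\}$. Its period matrix is $2\pi iQ^{-1}$. We write $\mathrm{cj}$ for the involution $w\mapsto\bar w$, and $\Lambda^*$ for $\mathbb Z^s$ modulo constants, with the form $Q^{-1}$.

**Lemma 4.** *If $Q$ is 2-connected, $X_Q$ is indecomposable.*

*Proof.* Suppose that the indicator $1_i\in\Lambda^*$ is an orthogonal sum $f+f'$. On each edge the increments of $f$ and $f'$ are integers with sum $0$ or $\pm1$, so their product is $\le0$. Orthogonality makes every such product vanish. Thus $f$ is constant on the connected graph obtained by deleting $i$. So $f$ and $f'$ are multiples of $1_i$, and one of them is zero.

In an orthogonal splitting of $\Lambda^*$, each $1_i$ therefore lies in one summand. Adjacent wells give non-orthogonal vectors, so they all lie in the same summand. Hence $\Lambda^*$ and its dual are indecomposable.

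For the metric of the polarization, $2\pi i\mathbb Z^g$ and $Q\mathbb Z^g$ are orthogonal, and are rescaled copies of these two lattices. The decomposition of a Euclidean lattice into indecomposables is unique [18], so this is the only orthogonal splitting of $\Gamma$. Its summands do not span complex subspaces. ∎

Let $D$ be a planar domain, and $\mathcal C$ its Schottky double with reflection $\sigma$. The differentials $\partial h_{1_j}$ extend to $\mathcal C$. Their periods are $\pm2\pi i(Q_D^{-1})_{ij}$ on the boundary ovals and $\delta_{ij}$ on the dual cycles. Thus $J(\mathcal C)=X_{Q_D}$, the $i$-th oval has class $\pm2\pi i\,1_i$, and $\sigma$ induces $\pm\mathrm{cj}$, with a sign independent of $D$. By Hopf's lemma, all the $c_{ij}$ of $Q_D$ are strictly positive.

In a regular matrix model with support $E$, the Hessian $F_0''$ is the form of the slit domain $\hat{\mathbb C}\setminus E$ [1,3]. Every $E$ occurs, by the following standard construction. Let $R$ be the monic polynomial vanishing at the $2s$ endpoints. Choose a real polynomial $M\neq0$ of degree $\le g$ with $\int M\sqrt R=0$ over each gap. It has one simple zero in each gap. Normalize it so that its leading coefficient is positive and $|M|\sqrt{|R|}/2\pi$ has mass one on $E$. This density is the regular equilibrium measure of the potential whose derivative is the polynomial part of $M\sqrt R$.

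## 3 The singularities of the theta divisor

Throughout this section $Q$ is admissible. A hat denotes the preimage in $\mathbb C^g$ of a subset of $X=X_Q$.

### 3.1 The zero modes

On a complexified real Hilbert space we write $h\cdot h'$ for the complex bilinear product, and $\xi\otimes\eta$ for the operator $h\mapsto(\eta\cdot h)\xi$.

**Lemma 5.** *There are a complexified real Hilbert space $H=H_1\oplus\dots\oplus H_s$ and an entire function $G$ on $\mathbb C^g$, with values in the bounded operators on $H$, such that:*

1. *$\|G(w)\|\le\theta(u)$.*
2. *At each point of $\hat\Theta$ one has $G=\xi\otimes\eta$, with $\xi_i\cdot\eta_i=\partial_i\theta$ for $i\le g$, and $\xi\cdot\eta=0$.*
3. *If $\operatorname{Im}p=\pi\epsilon$ with $\epsilon\in\mathbb Z^g$, then $G(p+t)^*=JG(p+\bar t)J$. Here $J=(-1)^{\epsilon_i}$ on $H_i$, and $\epsilon_s=0$.*
4. *If $Q$ is real admissible, one may take $G^t=G$.*

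*Proof.* For the $k$-th law, let $W(w):\mathbb C^N\to(\mathbb C^N)^s$ have components $e^{w_i/2}A_i^{1/2}$. Put

$$G_k(w)=e^{-m_k\cdot w}\,W(w)\,\operatorname{adj}A(w)\,W(\bar w)^* ,$$

where $\operatorname{adj}$ is the adjugate matrix.

We have $W(w)^*W(w)=A(u)$. Also $A(w)=A(u)^{1/2}BA(u)^{1/2}$, where $B$ is a compression of a unitary matrix. Hence $\|\operatorname{adj}B\|\le1$, and

$$\operatorname{adj}A(w)=\det A(u)\;A(u)^{-1/2}(\operatorname{adj}B)\,A(u)^{-1/2}.$$

This gives $\|G_k(w)\|\le f_k(u)$.

At a zero of $f_k$, the operator $G_k$ has rank at most one. The trace of its $i$-th diagonal block is $\partial_if_k$, by Jacobi's formula, and its total trace is $Nf_k=0$. Properties 3 and 4 for $G_k$ follow from the definition.

Let $H$ and $G$ be the ultraproducts of the spaces $(\mathbb C^N)^s$ and of the $G_k$. The Cauchy estimates show that the $G_k$ are locally equicontinuous and that $G$ is entire. By Hurwitz's theorem, any $w\in\hat\Theta$ is a limit of zeros $w_k$ of $f_k$. Write $G_k(w_k)=\xi^{(k)}\otimes\eta^{(k)}$ with factors of equal norm. These bounded sequences define $\xi$ and $\eta$, and all four properties pass to the limit. ∎

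### 3.2 A smooth slice

Let $T\subset X$ be a smooth subvariety of dimension $d+1\ge2$ which avoids $\operatorname{Sing}\Theta$ and is transverse to $\Theta$. Let $S$ be a connected component of $T\cap\Theta$. We give $\hat S$ the metric induced by $\mathbb C^g$, with Kähler form $\omega$.

The function $G$ need not be periodic, so we work on $\hat S$ with uniform bounds. A section with coordinate $f$ in a frame of *weight* $\psi$ has squared norm $|f|^2e^{-\psi}$, and the curvature is $i\partial\bar\partial\psi$.

A Hermitian line bundle on $\hat S$ is *tame* if it has holomorphic frames, on all balls of some fixed radius, whose weights are uniformly bounded with all their derivatives. A form is *bounded* if the same holds for its coefficients in such frames. Smooth objects pulled back from $S$ are tame or bounded. An example is $\mathcal N=\mathcal O(\Theta)$, which is trivialized on $\mathbb C^g$ with weight $\phi$ and has uniformly positive curvature.

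Compactness of $S$ and Lemma 5 give

$$|d\theta|\asymp\|G\|\asymp e^{\phi/2}\quad\text{on }\hat S. \tag{3.1}$$

So $G$ has rank exactly one there. Local holomorphic factorizations $G=\xi\otimes\eta$ differ by $(\xi,\eta)\mapsto(\lambda\xi,\lambda^{-1}\eta)$. The multipliers $\lambda$ define a line bundle $L$. Then $\xi$ is a section of $L\otimes H$, and $\eta$ is a section of $L'\otimes H$, where $L'=\mathcal N\otimes L^{-1}$.

These factorizations can be chosen uniformly. For $p\in\hat S$ put

$$e_p(w)=\exp\big(\phi(p)/2+\operatorname{Re}p\cdot Q^{-1}(w-p)\big),$$

so that $\phi(w)-\log|e_p(w)|^2=\phi(w-p)$. Then $G/e_p$ is uniformly bounded on the unit ball about $p$. Choose unit vectors with $|h'\cdot G(p)h|=\|G(p)\|$, and set

$$\xi=\frac{Gh}{h'\cdot Gh},\qquad\eta=G^th'. \tag{3.2}$$

On a ball of fixed radius, $\xi$ and $\eta/e_p$ have bounded derivatives, and norms bounded above and below.

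### 3.3 The basic formula

Let $\nu=\sum_j\nu^j\partial_j$ be the $(1,0)$ vector field along $\hat S$ which is tangent to $\hat T$, orthogonal to $\hat S$, and normalized by $\nu\theta=1$. On $\hat S$ define

$$\kappa=\sum_j\bar\partial\nu^j\otimes\partial_j,\qquad\gamma_j=\bar\partial(\partial_j\phi),\qquad\rho=\sum_j\nu^j\gamma_j .$$

The $\gamma_j$ are the restrictions of a basis of the constant $(0,1)$-forms on $\mathbb C^g$. The objects $\nu,\kappa,\rho$ take values in $\mathcal N^{-1}$ and are pulled back from $S$, so they are bounded.

The vector-valued form $\kappa$ is tangent to $\hat T$ and kills $\theta$, so it is tangent to $\hat S$. It therefore acts on functions $F$ defined only on $\hat S$, giving a $(0,1)$-form $\kappa F$. This form is $\bar\partial$-closed when $F$ is holomorphic. We also have

$$\bar\partial(\nu\phi)=\kappa\phi+\rho. \tag{3.3}$$

If $\psi$ is a local weight of a tame metric on $L$, the $(0,2)$-form $\bar\partial(\kappa\psi)$ is a contraction of $\kappa$ with the curvature. It is therefore globally defined, closed and bounded, with values in $\mathcal N^{-1}$.

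**Proposition 6.** *The following three statements cannot hold together.*

*(i) $L$ has a tame metric, with local weights $\psi$, for which $\xi$ and $\eta$ are bounded. Here $L'$ has the weights $\phi-\psi$.*

*(ii) There is a bounded $(0,1)$-form $a$, with values in $\mathcal N^{-1}$, such that $\bar\partial a=\bar\partial(\kappa\psi)$.*

*(iii) Every bounded $\bar\partial$-closed $(0,1)$-form with values in $L^{-1}\otimes H$ or in $L'^{-1}\otimes H$ has a bounded primitive.*

In geometric terms, (ii) extends $L$ to first order off $\hat S$, and (iii) then extends $\xi$ and $\eta$. But their product $\partial_i\theta$ has no such extension.

*Proof.* Put $b=-\rho-a$. By (3.3), $\bar\partial b=\bar\partial(\kappa(\phi-\psi))$. The forms

$$\alpha=\kappa\xi-(\kappa\psi)\xi+a\xi,\qquad\beta=\kappa\eta-(\kappa(\phi-\psi))\eta+b\eta$$

are therefore $\bar\partial$-closed. In each, the first two terms are a covariant derivative contracted with $\kappa$. So $\alpha$ and $\beta$ are globally defined and bounded, with values in $L'^{-1}\otimes H$ and $L^{-1}\otimes H$ respectively. By Lemma 5(2) and the Leibniz rule,

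$$\alpha_i\cdot\eta_i+\xi_i\cdot\beta_i=\kappa(\partial_i\theta)-(\kappa\phi+\rho)\,\partial_i\theta .$$

The covariant derivative $D_i\theta=\partial_i\theta-(\partial_i\phi)\theta$ is a smooth section of $\mathcal N$ on $X$. Hence $F_i=\nu(D_i\theta)-(\nu\phi)D_i\theta$ is a periodic function on $\hat S$. Since $\theta=0$ and $\nu\theta=1$ there,

$$F_i=\nu(\partial_i\theta)-\partial_i\phi-(\nu\phi)\,\partial_i\theta .$$

Applying $\bar\partial$ and using (3.3), we obtain the basic formula

$$\boxed{\ \gamma_i=\alpha_i\cdot\eta_i+\xi_i\cdot\beta_i-\bar\partial F_i\ } \tag{3.4}$$

By (iii), $\alpha=\bar\partial\mu$ and $\beta=\bar\partial\mu'$ with $\mu,\mu'$ bounded. So $\gamma_i=\bar\partial B_i$, where $B_i=\mu_i\cdot\eta_i+\xi_i\cdot\mu'_i-F_i$ is a bounded function. It follows that

$$\gamma_i\wedge\bar\gamma_i\wedge\omega^{d-1}=d\big(B_i\,\bar\gamma_i\wedge\omega^{d-1}\big).$$

Choose $i$ such that $\gamma_i$ does not vanish identically on $S$. Integrate against a cutoff $\chi(w/r)$, where $\chi\ge0$ has compact support and equals $1$ near the origin. The left side is a nonzero periodic density of constant phase, so its integral has size $r^{2g}$. By Stokes' theorem the right side contributes $O(r^{2g-1})$. This is a contradiction. ∎

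### 3.4 The real case

We prove Theorem 2(a). Suppose that $Q$ is real admissible, $g\ge3$, and $\operatorname{Sing}\Theta$ is empty or has dimension $\le g-4$. By Bertini's theorem, a general intersection of $g-3$ very ample hypersurfaces is a slice $T$ with $d=2$.

Since $G$ is symmetric, we can take $h'=h$ in (3.2) and rescale so that

$$\eta=\xi=\frac{Gh}{\sqrt{h\cdot Gh}} .$$

The multipliers are now $\pm1$, and $L=L'$ is a square root of $\mathcal N$. The weight $\psi=\phi/2$ gives (i). By (3.3), $a=-\rho/2$ gives (ii). The curvature of $L$ is uniformly positive and $d=2$, so Lemma 10 of Appendix A, with $q=1$, gives (iii). This contradicts Proposition 6. ∎

## 4 The cuts

### 4.1 The real curve

**Proposition 7.** *Let $Q$ be 2-connected, $g\ge2$, and suppose that $X_Q$ is the Jacobian of a curve $\mathcal C$. Then $\mathcal C$ is the double of a planar domain $D$, and there is a polarized isomorphism $X_Q\to X_{Q_D}$ carrying $\mathrm{cj}$ to $\pm\mathrm{cj}$. If the sign is $+$, then $Q=Q_D$ up to the order of the wells. If $\mathcal C$ is hyperelliptic, one can choose $D$ to be a slit domain and the sign to be $+$.*

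*Proof.* By the strong Torelli theorem, one of $\pm\mathrm{cj}$ is induced by an antiholomorphic involution $\sigma$ of $\mathcal C$. Each of $\pm\mathrm{cj}$ has $2^g$ fixed components. The real Jacobian of a curve with $r$ ovals has $2^{r-1}$ components if $r>0$, and at most two if $r=0$ [19]. So $r=g+1$, and the ovals cut $\mathcal C$ into two planar domains. Section 2.3 gives the isomorphism.

Suppose that $\mathcal C$ is hyperelliptic, with involution $\iota$. Since $\sigma$ fixes all 2-torsion points, it fixes each Weierstrass point. The branch points then lie on a circle, which we take to be the real line. The ovals of $\sigma$ and of $\iota\sigma$ lie over the two systems of alternate arcs, so both involutions give slit domains. They induce opposite maps on the Jacobian, so one of them has the sign $+$.

When the sign is $+$, the isomorphism restricts to an isometry $P$ from $(\Lambda^*,Q^{-1})$ to $(\Lambda^*,Q_D^{-1})$. We use the argument on obtuse superbases of Conway and Sloane [20]. Because $c_{ij}\ge0$, each indicator $1_I$ is a shortest vector in its class modulo $2\Lambda^*$. For $Q_D$ all $c_{ij}$ are strictly positive, so $\pm1_I$ are the only shortest vectors in that class. Hence $P$ maps indicators to indicators, modulo constants.

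Fix two wells $j\ne j'$. The integers $(P1_i)_j-(P1_i)_{j'}$, for $1\le i\le s$, have sum zero, are not all zero, and have all their subset sums in $\{0,\pm1\}$. So they form a root $e_i-e_{i'}$. Thus the transpose of $P$ is an automorphism of the root system $A_g$, that is, a permutation up to sign. ∎

### 4.2 The final result

We prove Theorem 1. By section 2.2 we may assume that $Q$ is 2-connected. Appendix C shows that the forms of slit domains are real admissible.

Conversely, let $Q$ be real admissible. If $g=1$ there is nothing to prove, since the modulus of a two-slit domain takes every value. Otherwise $X_Q$ is indecomposable by Lemma 4. If $g=2$, it is the Jacobian of a curve of genus two, which is hyperelliptic. If $g\ge3$, it is a hyperelliptic Jacobian by Theorem 2(a) and Theorem (B). Proposition 7 then produces the slit domain. ∎

### 4.3 The symmetric case

**Corollary 8.** *Let $Q$ be 2-connected and real admissible, with $s\ge3$. The permutations of the wells that preserve $Q$ all preserve or reverse one cyclic order. In particular, $Q=t\sum_in_i^2$ is not real admissible for any $t>0$ when $s\ge4$.*

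*Proof.* Such a permutation is a polarized automorphism of $X_Q$ commuting with $\mathrm{cj}$. By Torelli's theorem it comes from an automorphism of the hyperelliptic curve commuting with $\sigma$. The ovals have classes $\pm2\pi i\,1_i$, so they undergo the same permutation. The automorphism descends to a Möbius map which preserves the real circle and permutes the cuts in this way. ∎

By contrast, four equal discs centred at the vertices of a regular tetrahedron on the Riemann sphere give $Q_D=t\sum_in_i^2$. This law is reached by complex fermions, and never by real ones.

### 4.4 Four wells

For $s=4$ the criterion is a single equation.

**Corollary 9.** *A 2-connected form on four wells is real admissible if and only if, for some numbering of the wells,*

$$\sum_{\substack{n\in(\mathbb Z+1/2)^4\\ n_1+\dots+n_4=0}}(-1)^{n_1+n_3}\,e^{-Q(n)/2}=0. \tag{4.1}$$

Equivalently, under (1.1) with $x=(\frac12,\frac12,-\frac12,-\frac12)$, the count $n_1+n_3$ is even with probability exactly $\frac12$.

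*Proof.* The sum is an even theta constant. If it vanishes, $\Theta$ is singular, and Theorem (B) and Proposition 7 apply.

Conversely, number four slits in cyclic order. Exactly one even theta constant of a hyperelliptic curve of genus three vanishes. By continuity its characteristic is the same for all positions of the slits. Taking four equally spaced equal arcs on a circle shows that it is invariant under the cycle $(1234)$.

An invariant characteristic consists of a shift $0$ or $(\frac12,\frac12,-\frac12,-\frac12)$, and a sign $1$ or $(-1)^{n_1+n_3}$. The sums with trivial sign are positive. The sums with trivial shift are positive by Poisson summation. Only (4.1) remains. ∎

For very short slits, the leading order of (4.1) is Ptolemy's relation between four points on a circle.

## 5 Conclusions

The curve found in [1] is not a peculiarity of matrix integrals. Whenever the counts of real free fermions have a discrete Gaussian limit, each block of its network is that of a multi-cut matrix model, and the hyperelliptic curve can be recovered from the counts alone.

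Without time-reversal symmetry, every planar domain occurs, and for at most four wells these give all the blocks. For five or more wells the admissible forms lie in a proper analytic subset of the cone of positive forms, by Theorem 2(b) and the smoothness of a general theta divisor [7].

We have not determined this subset. The Andreotti–Mayer locus has components other than the Jacobians [9], and we do not claim that planar domains are the only examples for $s\ge5$. All our statements concern exact limits, and we give no bound on how closely an inadmissible law can be approached.

## Appendix A: A vanishing lemma for bounded forms

The next lemma is a bounded version of Kodaira's vanishing theorem. Weighted $L^2$ estimates were used for extension problems on covering spaces by Lárusson [21].

**Lemma 10.** *Let $\mathcal E$ be a tame line bundle on $\hat S$ with semipositive curvature, and let $1\le q<d$. Suppose that on a nonempty $\Gamma$-invariant open set $U$, the sum of the $d-q$ smallest curvature eigenvalues is at least $c>0$. Then every bounded $\bar\partial$-closed $(0,q)$-form $\alpha$ with values in $\mathcal E^{-1}\otimes H$ is $\bar\partial$ of a bounded form.*

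*Proof.* The space $H$ plays no role, since all the operators below act as the identity on it. Let $\Box$ be the $\bar\partial$-Laplacian, and $v$ a compactly supported $(0,q)$-form with values in $\mathcal E^{-1}$. Conjugation and the metric turn $v$ into a section $\bar v$ of the holomorphic bundle $\Omega^q\otimes\mathcal E$. The Bochner–Kodaira–Nakano identity [22, Ch. VII] gives

$$\langle\Box v,v\rangle\ge\|\bar\partial\bar v\|^2+c\int_U|v|^2 .$$

The bundle $\Omega^q\otimes\mathcal E$ has bounded curvature. Bochner's formula for its sections, with the metric multiplied by $e^\chi$, gives

$$\int|\bar\partial\bar v|^2e^\chi\ge\int(\Delta\chi-C)\,|v|^2e^\chi,\qquad\Delta=\operatorname{tr}_\omega i\partial\bar\partial ,$$

with $C$ independent of $\chi$. Since $S$ is compact and connected, there is a smooth periodic $\chi$ with $\Delta\chi=C+1$ outside $U$. The two inequalities together yield

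$$\langle\Box v,v\rangle\ge c_0\|v\|^2,\qquad c_0>0 .$$

As $\hat S$ is complete, $\Box$ has a bounded inverse on $L^2$ forms of degree $(0,q)$.

Now let $\chi$ be any bounded real function with $|d\chi|\le\varepsilon$. For $v$ in the domain of $\Box$, integration by parts gives

$$\operatorname{Re}\langle\Box v,e^{2\chi}v\rangle\ge(c_0-C\varepsilon^2)\,\|e^\chi v\|^2. \tag{A.1}$$

Fix a small $\varepsilon$ and take truncations of $\chi=\varepsilon|w-p|$. We find that $\Box^{-1}$, restricted between unit balls about $p$ and $p'$, has norm $O(e^{-\varepsilon|p-p'|})$.

The lattice $\Gamma$ has polynomial growth. We may therefore apply $\Box^{-1}$ to $\alpha$ term by term, using a partition of unity made of $\Gamma$-translates. This gives a solution of $\Box v=\alpha$ with uniformly bounded local $L^2$ norms. By elliptic regularity, $v$ is bounded.

The bounded form $v'=\bar\partial^*\bar\partial v=\alpha-\bar\partial\bar\partial^*v$ is killed by $\bar\partial$ and by $\bar\partial^*$. Inequality (A.1) also applies to bounded forms with the decaying weight $\chi=-\varepsilon\sqrt{1+|w|^2}$, and shows that $v'=0$. Hence $\alpha=\bar\partial(\bar\partial^*v)$. ∎

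## Appendix B: Complex kernels

### B.1 Proof of Theorem 2(b)

Suppose that $g\ge4$ and that $\operatorname{Sing}\Theta$ is empty or has dimension $\le g-5$. Then $\Theta$ is irreducible. We shall again contradict Proposition 6. The new difficulty is that $L$ is no longer a square root of $\mathcal N$, so its positivity has to be proved.

*A real point.* Call $p$ real if $\operatorname{Im}p\in\pi\mathbb Z^g$. Fix real values of $w_2,\dots,w_g$. As a function of $z_1\in\mathbb C^*$, each $f_k$ has only negative zeros, and so does $\theta$. Moreover $\theta$ has at least one zero, because it grows like $\exp O(\log^2|z_1|)$ and is not a monomial.

The real points of $\hat\Theta$ thus have real dimension at least $g-1$, and are Zariski dense in $\Theta$. The Gauss map $[\partial_1\theta:\dots:\partial_g\theta]$ of $\Theta$ is dominant [23, §4.4]. We can therefore choose a smooth real point $p$ at which it is an immersion.

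The tangent space $T_p\hat\Theta$ is invariant under conjugation. Choose a conjugation-invariant four-dimensional subspace transverse to it. Intersect $g-4$ general hypersurfaces of large degree that pass through $p$ and are tangent to this subspace. By Bertini's theorem we obtain a slice with $d=3$. We take for $S$ the component through $p$. Then $T_p\hat S$ is invariant under conjugation.

*Positivity.* Give $L$ the weights $\psi=\log\|\xi\|^2$. By (3.2), statement (i) holds. By (3.1), the weights $\phi-\psi$ and $\log\|\eta\|^2$ on $L'$ differ by a function that is bounded with all its derivatives, so they define the same bounded forms. The curvatures of $\log\|\xi\|^2$ and $\log\|\eta\|^2$ are semipositive. We write $\omega_\xi(t)$ and $\omega_\eta(t)$ for the corresponding Hermitian forms.

At a given point, rescale $\xi$ and $\eta$ separately so that they are unit vectors whose derivatives along $t$ are orthogonal to them. These derivatives then have squared norms $\omega_\xi(t)$ and $\omega_\eta(t)$. The vector $(\xi_i\cdot\eta_i)_{i\le g}$ represents the Gauss map, and its length is bounded below by (3.1). The Gauss map is periodic and is an immersion at $p$. Therefore, at all points of $p+\Gamma$,

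$$\omega_\xi(t)+\omega_\eta(t)\ge c|t|^2 ,$$

with the same $c>0$. All these points are real, so Lemma 5(3) gives $\omega_\eta(t)=\omega_\xi(\bar t)$ there.

If $\omega_\xi$ had two eigenvalues below $c/2$, we would have $\omega_\xi(t)<c|t|^2/2$ for all nonzero $t$ in some plane. In a three-dimensional space this plane meets its conjugate, which contradicts the last inequality. So the middle eigenvalue of $\omega_\xi$ is at least $c/2$, and the same holds for $\omega_\eta$. By tameness, it stays above $c/4$ on balls of fixed radius about $p+\Gamma$.

Lemma 10 with $q=1$ and $\mathcal E=L$ or $L'$ now gives (iii). With $q=2<d$ and $\mathcal E=\mathcal N$ it gives (ii). This contradicts Proposition 6. ∎

Planar domains depend on $3s-6$ parameters, and slit domains on $2s-3$. For $s\ge5$ the double of a general planar domain is therefore not hyperelliptic, and its theta divisor has a singular locus of dimension exactly $g-4$. So the bound is attained.

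### B.2 At most four wells

We prove the necessity statement of Theorem 3. Let $Q$ be 2-connected and admissible, with $g\le3$. The case $g=1$ is trivial. Otherwise $X_Q$ is indecomposable, and hence a Jacobian $J(\mathcal C)$. By Proposition 7, it remains only to exclude the sign $-$ when $\mathcal C$ is non-hyperelliptic of genus three. In that case $\Theta$ is smooth and isomorphic to the symmetric square $\mathcal C^{(2)}$.

We claim that for an admissible form with smooth $\Theta$, the fixed locus of $\mathrm{cj}$ on $\Theta$ is orientable. It lies in the real tori $\operatorname{Im}w=\pi\epsilon$, with $\epsilon\in\{0,1\}^g$. At one of its points, Lemma 5(3) shows that $JG$ is Hermitian, so $JG=\pm vv^*$ with $v\ne0$. Since $\operatorname{tr}G=0$,

$$\Big|\sum_{\epsilon_i=1}\partial_i\theta\Big|=\sum_{\epsilon_i=1}\|v_i\|^2=\tfrac12\|v\|^2\ne0 .$$

The fixed locus is thus transverse to a constant vector field on the torus, which proves the claim.

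The action of $\sigma$ on $\mathcal C^{(2)}$ extends to an automorphism of the Jacobian with linear part $\pm\mathrm{cj}$. It equals $\pm\mathrm{cj}$, because no nonzero translation preserves $\Theta$. Its fixed locus contains the unordered pairs of points of one oval, which form a Möbius band. By the claim, $\sigma$ induces $-\mathrm{cj}$ on $X_Q$.

The same argument applies to $Q_D$, which is admissible by Appendix C. So the isomorphism of Proposition 7 has the sign $+$. ∎

## Appendix C: A gas on circles

We prove the first sentence of Theorem 3. This is a simple instance of the decoupling of cuts used in [2,3], which we include for completeness.

By Koebe's theorem we may assume that $D$ is the exterior of disjoint closed discs $|\lambda-a_j|\le r_j$. For a slit domain, the uniqueness in that theorem turns complex conjugation into a reflection preserving each circle, so the centres $a_j$ can be taken real.

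Let $N=sm$. Orthonormalize the functions

$$\lambda^l\prod_j(\lambda-a_j)^{-m},\qquad0\le l<N,$$

for arc length on $\partial D$, and let $A_j$ be their Gram matrix on the $j$-th circle. These matrices are real when the centres are real.

By the Vandermonde formula, the probability that $n_j=m+k_j$ for all $j$, where $k\in\Lambda$ and $k_j\ge-m$, is proportional to

$$Z_m(k)=\mathbb E\exp\Big(-I(k,p)+\sum_jk_j^2\log r_j\Big). \tag{C.1}$$

Here $p_{j,l}=\operatorname{tr}U_j^l$, and the $U_j$ are independent Haar unitary matrices of sizes $m+k_j$. The charge $\mu_j$ consists of unit masses at the eigenvalues of $a_j+r_jU_j$ and of a mass $-m$ at $a_j$, and

$$I=-\sum_{i\ne j}\iint\log|\lambda-\lambda'|\,d\mu_i(\lambda)\,d\mu_j(\lambda').$$

Outside its disc, $\mu_j$ has the same potential as a charge on the circle with mass $k_j$ and Fourier coefficients $p_{j,l}$. So $I$ is a quadratic form in $(k,p)$, independent of $m$.

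Choose $t<1$ such that the concentric discs of radii $r_j/t$ are still disjoint. On their boundaries place the charges with masses $k_j$ and coefficients $t^lp_{j,l}$. These have the same mutual energy $I$. Their total energy is nonnegative, because the total charge is zero. The integrand of (C.1) is therefore at most

$$t^{\sum_jk_j^2}\exp\sum_{j,\ l\ge1}\frac{t^{2l}|p_{j,l}|^2}{l}. \tag{C.2}$$

The traces $p_{j,l}$ converge to independent complex Gaussians of variance $l$. For every matrix size, the moments $\mathbb E\prod_l|p_{j,l}|^{2b_l}$ are at most the Gaussian ones [24]. For $1<q<t^{-2}$, the $q$-th moment of the exponential in (C.2) is thus at most $\prod_l(1-qt^{2l})^{-s}$.

This gives uniform integrability in $p$ and summable domination in $k$. The form $I$ is continuous for the weighted norm appearing in (C.2), and the tails of that norm have uniformly small expectation. Hence $Z_m(k)$ converges, in $\ell^1(\Lambda)$, to the expression (C.1) with Gaussian $p$.

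Once the Gaussian density is included, the exponent is minus the total energy

$$I(k,p)+\sum_j\Big(-k_j^2\log r_j+\sum_{l\ge1}\frac{|p_{j,l}|^2}{l}\Big).$$

At fixed $k$ this is minimized by the equilibrium charges, and by (1.3) the minimum is $Q_D(k)/2$. Shifting $p$ by the minimizer gives $Z_\infty(k)=e^{-Q_D(k)/2}Z_\infty(0)$. The counts therefore converge to $P_{Q_D,0}$. ∎
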